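\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}

\title{FedHB Revisited: Short Proofs of Convergence and Generalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two guarantees that Kim and Hospedales state for hierarchical Bayesian federated learning (FedHB). The generalisation bound follows from one union bound over a grid of weights and the non-negativity of the KL divergence. The argument needs no hypothesis tests and, for bounded weights, no change of measure. It gives explicit constants and removes a factor $\log^{2\delta}n$ from the rate. The $O(1/\sqrt T)$ convergence bound follows, with its original constants, from the usual SGD identity applied to a masked gradient. The original proof replaces communication rounds by independently sampled steps. We treat the rounds as well, and show that the constants must then depend on their length.
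\end{abstract}

\section{Introduction}

Federated Learning (FL) trains models on data that stay with the clients who own them. In the FedHB framework of \citet{fedhb}, every client has its own network weights, and a shared latent variable ties these together. Training minimises a negative evidence lower bound (ELBO) by block-coordinate stochastic gradient descent (SGD). Two theorems support the method: training approaches a local optimum at rate $O(1/\sqrt T)$, and a global optimum has small test error. We reprove both.

Most of the difficulty lies in the second theorem. Its original proof combines the Donsker--Varadhan formula with two imported results. One is an exponential moment bound of \citet{pati}, which rests on tests with exponentially small errors. The other is an estimate of \citet{cherief} for networks with Gaussian weights.

These tools can be avoided. The KL term in the objective is non-negative, so the average training loss of the optimal posterior is at most the objective value of any competitor. On a bounded parameter set, a union bound shows that small training loss forces small test error for \emph{every} network. We then average this pointwise inequality over the posterior. The hierarchy enters only through the cost of one competitor.

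\section{Related Work and Our Contributions}

\subsection{Related Work}

\textbf{Block-coordinate SGD.}
The convergence proof of \citet{fedhb} adapts that of \citet{wang}, using a descent lemma and a count of client subsets. We use the telescoping argument of \citet{zinkevich}. Its application to random blocks is known \citep{dang}, and we claim no new technique there. Bounding the bias of a cyclic schedule by the drift of the iterates is also standard; see \citet{xu}.

\textbf{Rates for variational posteriors.}
The generalisation proof of \citet{fedhb} follows \citet{bai} and \citet{pfedbayes}. Like the general theory for the ordinary ELBO \citep{pati,yang,zhanggao,ohn}, it relies on tests and a change of measure. Tempering the likelihood removes the need for tests \citep{alquier,cherief}, but it changes the objective, and the constants diverge as the exponent tends to one. The recent bounds of \citet{khribch} and \citet{nguyen} also concern modified posteriors. From this literature we keep the comparison with a narrow Gaussian centred at the best network.

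\textbf{Likelihood ratio bounds.}
Applying Markov's inequality to the square root of a likelihood ratio, followed by a union bound, is classical in the analysis of minimum description length and maximum likelihood \citep{barron,wong}. The works closest to ours in method are \citet{walker}, who use square roots to obtain posterior consistency from the behaviour of the maximum likelihood estimator, and \citet{tzhang}, who obtains posterior rates from an information inequality and a covering. Our observation is that the classical pointwise bound already suffices for FedHB, and that one quadratic inequality handles both the rounding to the grid and the Gaussian competitor. Covering networks by a grid of weights is standard \citep{schmidt}.

\subsection{Outline of Our Contributions}
\begin{enumerate}
\item We prove the generalisation bound from first principles, with estimation error $O(n^{-1}\log n)$ in place of $O(n^{-1}\log^{1+2\delta}n)$, where $\delta>1$.
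\item We extend the argument to unbounded weights, under a moment condition that both priors proposed for FedHB satisfy.
\item We derive the convergence bound in a few lines, and cover the round-based algorithm as well as the sampled version treated in the original proof.
\end{enumerate}

\section{Bayesian FL: General Framework}

There are $N$ clients, and client $i$ has data $\mathcal D_i$ and weights $\theta_i\in\R^G$. The prior is $p=p(\phi)\prod_i p(\theta_i|\phi)$, and the variational posterior is $q=q(\phi)\prod_i q_i(\theta_i)$. The negative ELBO is
\begin{equation}\label{eq:elbo}
\sum_{i=1}^N \E_{q_i}[-\log p(\mathcal D_i|\theta_i)]+\KL(q\|p),
\end{equation}
where $\KL(q\|p)=\KL(q(\phi)\|p(\phi))+\sum_i\E_{q(\phi)}\KL(q_i\|p(\cdot|\phi))$.

Write $F(z)$ for \eqref{eq:elbo} as a function of the variational parameters $z=(z_0,\dots,z_N)$. Block $z_0$ describes $q(\phi)$ and belongs to the server, and block $z_i$ describes $q_i$. Step $t\ge1$ of training is
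\[
z^{t+1}=z^t-\eta_t^{-1}U_t\nabla F_t(z^t),
\]
where $U_t$ is the coordinate projection onto the active blocks and $F_t$ is a minibatch objective. Minibatches are drawn afresh, independently of the block choices, and $\E\nabla F_t=\nabla F$. Let $N_f\le N$ be the number of participating clients, and put $\pi=N_f/(N+N_f)$. \citet[Appendix B.1]{fedhb} describe two schedules.
\begin{itemize}
\item \textbf{Rounds.} Each round draws a fresh uniform set of $N_f$ clients and updates them for $\tau$ steps. It then updates the server for $\tau N_f/N$ steps. We write $m=\tau(1+N_f/N)$ for its length.
\item \textbf{Sampled steps.} Independently at each step, the server is active with probability $\pi$, and otherwise a uniform set of $N_f$ clients is active. This is the ``long-term view'' in which their proof is carried out.
\end{itemize}
Unmarked norms are Euclidean throughout.

\section{Theoretical Analysis}

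\subsection{Convergence Analysis}

The original assumptions are local. We take this to mean that they hold on a convex set $\mathcal Z$ containing the iterates and the local optimum $z^*$.

\begin{assumption} $F$ is convex on $\mathcal Z$. \end{assumption}
\begin{assumption} Each $\nabla F_t$ is $\overline L$-Lipschitz on $\mathcal Z$. \end{assumption}
\begin{assumption} $\|\nabla F_t\|\le R_f$ on $\mathcal Z$, and $\mathcal Z$ has diameter at most $D$. \end{assumption}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions 1--3 hold, and put $\eta_t=\overline L+\sqrt t$ and $\overline z^T=\frac1T\sum_{t=1}^Tz^t$.
\begin{enumerate}
\item[(a)] With sampled steps, for every $T\ge1$,
\begin{equation}\label{eq:conv}
\E F(\overline z^T)-F(z^*)\le\frac{N+N_f}{N_f}\cdot\frac{\frac{\sqrt T+\overline L}{2}D^2+R_f^2\sqrt T}{T}.
\end{equation}
\item[(b)] With rounds, \eqref{eq:conv} holds with $R_f^2$ replaced by $R_f^2+mR_f(2R_f+2\overline LD+D)$.
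\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

\begin{remark}
Part (a) is the bound of \citet[Theorem 1]{fedhb}, and our proof of it does not use Assumption 2. The constant in (b) has to be enlarged. Take $N=N_f=1$, $F_t=F=\|z\|^2/2$, $z^1=(1,0)$ and $\mathcal Z=[0,1]\times\{0\}$, with $\overline L=R_f=D=1$. Nothing moves during the first $\tau$ steps. At $T=\tau$ the left side of \eqref{eq:conv} is therefore $1/2$, while the right side is $(3\sqrt\tau+1)/\tau$, which tends to $0$ as $\tau$ grows.
\end{remark}

\subsection{Generalisation Error Bound}

We use the regression model of \citet[Appendix B.2]{fedhb}. The datasets are independent, and $\mathcal D_i$ consists of $n\ge2$ i.i.d.\ pairs $(x,y)\in\R^{S_x}\times\R^{S_y}$ from $P^i$, with $P^i(y|x)=\mathcal N(f^i(x),\sigma^2I)$. The model is $P_\theta(y|x)=\mathcal N(f_\theta(x),\sigma^2I)$. Here $f_\theta$ is a multilayer perceptron with $L$ hidden layers of width $M$, $1$-Lipschitz activations, and parameter set $\Theta=[-B,B]^G$. Test error is measured by
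\[
d_i^2(\theta)=d^2(P_\theta,P^i)=\E_{x\sim P^i}\Big[1-e^{-\|f_\theta(x)-f^i(x)\|^2/(8\sigma^2)}\Big].
\]
Let $\theta_i^*\in\Theta$ attain $\lambda_i^*=\min_{\theta\in\Theta}\sup_x\|f_\theta(x)-f^i(x)\|^2$, and put $\overline\lambda=\frac1N\sum_i\lambda_i^*$. The original rates are
\[
r_n=\frac{G(L+1)}n\log M+\frac Gn\log\Big(S_x\sqrt{n/G}\Big),\qquad \epsilon_n^2=r_n\log^{2\delta}n\quad(\delta>1).
\]

The original setting has bounded weights together with Gaussian posteriors, so one must say what $f_\theta$ means outside $\Theta$. We cover two conventions. With \emph{bounded weights}, the network clips each coordinate of $\theta$ to $[-B,B]$ before using it. With \emph{unbounded weights}, nothing is clipped, and $\Theta$ serves only to define $\theta_i^*$ and $\lambda_i^*$.

We also state two conditions that the original proof uses tacitly.

\begin{assumption}\label{as:input}
The inputs satisfy $\|x\|_1\le\rho$ almost surely, for some $\rho\ge1$.
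\end{assumption}

\begin{assumption}\label{as:prior}
There is $K\ge0$ such that, for every $s\in(0,1]$, the server's variational family contains a $q^\circ(\phi)$ with
\[
\KL(q^\circ(\phi)\|p(\phi))+\sum_{i=1}^N\E_{q^\circ(\phi)}\E_{\theta\sim\mathcal N(\theta_i^*,s^2I)}[-\log p(\theta|\phi)]\le NK.
\]
If the family changes with $n$, we allow $K=O(\log n)$.
\end{assumption}

The first enters the original proof through the estimate of \citet{cherief}, whose inputs lie in $[-1,1]^{S_x}$. As for the second, that proof treats the KL cost of Gaussians with variance of order $1/n$ as a constant. The entropy part of this cost actually grows like $\log n$, and Assumption~\ref{as:prior} bounds only the remaining part. Some condition on the prior is necessary: if it is a point mass at a poor network and the variational family is unrestricted, the posterior ignores the data. Both FedHB priors satisfy Assumption~\ref{as:prior} (Appendix~\ref{app:priors}).

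To state the constants, let $a_0$ be the largest absolute value of an activation at $0$, and put
\begin{gather*}
w=M(a_0+2),\qquad \Lambda_b=2(L+1)\sqrt{S_y}\,\rho\,(wb)^L,\\
s=\min\Big\{1,\frac{\sigma}{n\sqrt G\,\Lambda_{B+1}}\Big\},\qquad u=G\log\frac{2B+3}{s}+\log(nN).
\end{gather*}
Constants in $O(\cdot)$ may depend on the model, but not on $n$ or the data.

\begin{theorem}[Generalisation]\label{thm:gen}
Let Assumptions \ref{as:input} and \ref{as:prior} hold, and let the family for each $q_i$ contain the Gaussians. Let $q^*$ minimise \eqref{eq:elbo}, and put $\Err=\frac1N\sum_i\E_{q_i^*}d_i^2$.
\begin{enumerate}
\item[(a)] With bounded weights, with probability at least $1-1/n$,
\[
\Err\le\frac{2}{\sigma^2}\overline\lambda+\frac{6u+4S_y+K}{n}.
\]
\item[(b)] With unbounded weights, suppose that $\E_p\|\theta_1\|^\beta<\infty$ for some $\beta>0$, and put $H=G(L+1)+1$. Then with probability at least $1-3/n$,
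\[
\Err\le\frac2{\sigma^2}\Big(1+\frac{NH}\beta\Big)\overline\lambda+O\Big(\frac{\log n}n\Big).
\]
\end{enumerate}
In either case, with $C'$ the coefficient of $\overline\lambda$ and with any $C>0$, it follows that
\begin{equation}\label{eq:gen}
\Err\le O(1/n)+C\epsilon_n^2+C'(r_n+\overline\lambda).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:gen}. \end{proof}

\begin{remark}
Inequality \eqref{eq:gen} is the bound of \citet[Theorem 2]{fedhb}. Part (a) is non-asymptotic, so the architecture may also grow with $n$. For $\rho=S_x$, $M\ge2$ and $G\le n$, the definitions give $u/n\le c\,r_n\log n$, where $c$ depends only on $B,\sigma,S_y,N$ and $a_0$. The term $K/n$ then plays the role of the original $O(1/n)$ term.
\end{remark}

\section{Conclusion}

Both FedHB guarantees come from averaging an inequality that makes no reference to the hierarchy. For convergence, the inequality holds along every sequence of block choices. For generalisation, it holds with high probability for all networks at once, and hence for any posterior, however that posterior depends on the data.

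\appendix
\section*{Appendix}

\section{Theorems and Proofs}

\subsection{Convergence Analysis}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $g_t=U_t\nabla F_t(z^t)$ and $a_t=\|z^t-z^*\|^2$. Expanding $a_{t+1}$ gives
\[
2\langle g_t,z^t-z^*\rangle=\eta_t(a_t-a_{t+1})+\|g_t\|^2/\eta_t.
\]
Sum over $t\le T$. With $\eta_0=0$ we have $\sum_t\eta_t(a_t-a_{t+1})\le\sum_t(\eta_t-\eta_{t-1})a_t\le\eta_TD^2$, and $\sum_t1/\eta_t\le2\sqrt T$. Hence
\[
\sum_{t=1}^T\langle g_t,z^t-z^*\rangle\le A_T:=\tfrac12\eta_TD^2+R_f^2\sqrt T.
\]
For a matrix $Q$, let $h_Q(z)=\langle Q\nabla F(z),z-z^*\rangle$. The left side has mean $\sum_t\E h_{U_t}(z^t)$, so convexity gives
\begin{equation}\label{eq:bias}
\pi T\big(\E F(\overline z^T)-F(z^*)\big)\le\sum_{t=1}^T\E h_{\pi I}(z^t)\le A_T+\sum_{t=1}^T\E h_{\pi I-U_t}(z^t).
\end{equation}

(a) Each client is active with probability $(1-\pi)N_f/N=\pi$, the same as the server. Thus $U_t$ has mean $\pi I$. It is independent of $z^t$, so the last sum in \eqref{eq:bias} vanishes.

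(b) Consider a complete round starting at time $t_0$. The sum of its matrices $U_t$ is independent of $z^{t_0}$ and has mean $(\tau N_f/N)I=m\pi I$. The round would therefore contribute zero to the last sum in \eqref{eq:bias} if each $z^t$ were replaced by $z^{t_0}$. The matrix $Q=\pi I-U_t$ has operator norm at most $1$, so on $\mathcal Z$ the function $h_Q$ is $(R_f+\overline LD)$-Lipschitz and bounded by $R_fD$. Also $\|z^t-z^{t_0}\|\le R_f\sum_j1/\eta_j$, where $j$ runs over the round. The complete rounds thus contribute at most $2mR_f(R_f+\overline LD)\sqrt T$ in total. An unfinished last round contributes at most $mR_fD\le mR_fD\sqrt T$.
\end{proof}

\subsection{Generalisation Error Bound}\label{app:gen}

Define the excess training loss and the noise level of client $i$ by
\[
\ell_i(\theta)=\sum_{(x,y)\in\mathcal D_i}\frac{\|y-f_\theta(x)\|^2-\|y-f^i(x)\|^2}{2\sigma^2},\qquad
W_i=\frac1n\sum_{(x,y)\in\mathcal D_i}\frac{\|y-f^i(x)\|^2}{2\sigma^2}.
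\]
Up to a term that does not depend on $q$, the objective \eqref{eq:elbo} is
\[
J(q)=\sum_i\E_{q_i}\ell_i+\KL(q\|p).
\]
The expectations are well defined because $\ell_i\ge-nW_i$. The only property of networks that we use is the Lipschitz bound in Lemma~\ref{lem:lip} below.

\begin{proof}[Proof of Theorem~\ref{thm:gen}(a)]
\textbf{Step 1: a union bound.}
Given $x$, a summand of $\ell_i(\theta)$ is Gaussian with mean $v/2$ and variance $v$, where $v=\|f_\theta(x)-f^i(x)\|^2/\sigma^2$. Hence
\begin{equation}\label{eq:mgf}
\E e^{a\ell_i(\theta)}=\big(\E_xe^{a(a+1)v/2}\big)^n\qquad(a\in\R).
\end{equation}
Take $a=-\frac12$ and $a=1$, and note that $2nW_i$ is $\chi^2$ with $nS_y$ degrees of freedom. This gives
\begin{gather*}
\E e^{-\ell_i(\theta)/2}=(1-d_i^2(\theta))^n\le e^{-nd_i^2(\theta)},\\
\E e^{\ell_i(\theta_i^*)}\le e^{n\lambda_i^*/\sigma^2},\qquad
\E e^{W_i}=(1-1/n)^{-nS_y/2}\le e^{S_y}.
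\end{gather*}
Let $\Gamma=s\mathbb Z^G\cap\Theta$. By Markov's inequality, each of the bounds
\begin{equation}\label{eq:event}
nd_i^2(\gamma)\le\tfrac12\ell_i(\gamma)+u\quad(\gamma\in\Gamma),\qquad
\ell_i(\theta_i^*)\le n\lambda_i^*/\sigma^2+u,\qquad W_i\le S_y+u
\end{equation}
fails with probability at most $e^{-u}$. There are $N(|\Gamma|+2)\le N((2B+3)/s)^G=e^u/n$ of them, so all hold with probability at least $1-1/n$. The rest of the proof is deterministic. Put $V=S_y+u+1$, so that $W_i+1\le V$, and put $\kappa=1+1/n\le2$.

\textbf{Step 2: moving the weights.}
Let $\Delta(\theta,\theta')=\sup_{\|x\|_1\le\rho}\|f_\theta(x)-f_{\theta'}(x)\|/\sigma$. Then
\begin{equation}\label{eq:move}
\ell_i(\theta')\le\kappa\ell_i(\theta)+W_i+n^2\Delta(\theta,\theta')^2,\qquad
d_i^2(\theta)\le d_i^2(\theta')+\Delta(\theta,\theta').
\end{equation}
For the first bound, apply $\|\xi+\xi'\|^2\le\kappa\|\xi\|^2+(n+1)\|\xi'\|^2$ with $\xi=y-f_\theta(x)$ and $\xi'=f_\theta(x)-f_{\theta'}(x)$, and sum over $\mathcal D_i$. The second holds because $r\mapsto e^{-r^2/8}$ is $1$-Lipschitz. Clipping does not increase distances, so Lemma~\ref{lem:lip} and the choice of $s$ give
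\begin{equation}\label{eq:delta}
n^2\Delta(\theta,\theta')^2\le\|\theta-\theta'\|^2/(Gs^2).
\end{equation}

\textbf{Step 3: training loss controls test error.}
Given $\theta\in\Theta$, round its coordinates towards zero to get $\gamma\in\Gamma$. Then $n\Delta(\theta,\gamma)\le1$ by \eqref{eq:delta}, so \eqref{eq:event} and \eqref{eq:move} give
\begin{equation}\label{eq:pointwise}
nd_i^2(\theta)\le\tfrac12\ell_i(\gamma)+u+1\le\tfrac\kappa2\ell_i(\theta)+\tfrac12V+u+1.
\end{equation}
Clipping changes neither $d_i^2(\theta)$ nor $\ell_i(\theta)$, so the resulting bound holds for all $\theta\in\R^G$.

\textbf{Step 4: the optimum has small training loss.}
Let $\tilde q_i=\mathcal N(\theta_i^*,s^2I)$ and $\tilde q=q^\circ(\phi)\prod_i\tilde q_i$. Since $\E_{\tilde q_i}\|\theta-\theta_i^*\|^2=Gs^2$, bounds \eqref{eq:event}--\eqref{eq:delta} give
\[
\E_{\tilde q_i}\ell_i\le\kappa\ell_i(\theta_i^*)+V\le2n\lambda_i^*/\sigma^2+2u+V.
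\]
The entropy of $\tilde q_i$ is at least $G\log s\ge-u$, so $\KL(\tilde q\|p)\le N(u+K)$ by Assumption~\ref{as:prior}. As $\KL(q^*\|p)\ge0$,
\begin{equation}\label{eq:compare}
\frac1N\sum_i\E_{q_i^*}\ell_i\le\frac{J(q^*)}N\le\frac{J(\tilde q)}N\le\Omega:=\frac{2n\overline\lambda}{\sigma^2}+3u+V+K.
\end{equation}
Now average \eqref{eq:pointwise} over $q_i^*$ and over $i$. Since $\kappa/2\le1$ and $\Omega\ge0$,
\[
n\,\Err\le\Omega+\tfrac12V+u+1\le\frac{2n\overline\lambda}{\sigma^2}+6u+4S_y+K.
\]
This proves (a). It implies \eqref{eq:gen} because $u+K=O(\log n)$ and $n^{-1}\log n=o(\epsilon_n^2)$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $b\ge1$, $\theta,\theta'\in[-b,b]^G$ and $\|x\|_1\le\rho$. The unclipped network satisfies $\|f_\theta(x)-f_{\theta'}(x)\|\le\Lambda_b\|\theta-\theta'\|$.
\end{lemma}
\begin{proof}
Let $o_0=x$, and let $o_k$ be the output of hidden layer $k$ under $\theta$. Then $\|o_k\|_1\le M(a_0+b+b\|o_{k-1}\|_1)$, so $\|o_k\|_1\le\rho(wb)^k$ by induction. Let $c_k$ be the largest change in a pre-activation of layer $k$ when $\theta$ is replaced by $\theta'$, with $c_0=0$. For $1\le k\le L+1$,
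\[
c_k\le Mb\,c_{k-1}+(\|o_{k-1}\|_1+1)\|\theta-\theta'\|\le wb\,c_{k-1}+2\rho(wb)^{k-1}\|\theta-\theta'\|.
\]
Hence $c_k\le2k\rho(wb)^{k-1}\|\theta-\theta'\|$. The output changes by at most $\sqrt{S_y}\,c_{L+1}$.
\end{proof}

For unbounded weights we repeat the argument on a sequence of cubes, and use the prior to control how far out the posterior lies.

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
Formulas \eqref{eq:mgf} and \eqref{eq:move} do not use clipping. As in Step 1, with probability at least $1-1/n$ the last two bounds in \eqref{eq:event} hold for all $i$, with $\log(2nN)$ in place of $u$.

Let $\zeta\sim\mathcal N(0,I_G)$ and $c^2=\E[\Lambda_{B+1+\|\zeta\|}^2\|\zeta\|^2]<\infty$, and put $\tilde s=\min\{1,\sigma/(nc)\}$. Lemma~\ref{lem:lip} gives $n^2\E\Delta(\theta_i^*,\theta_i^*+\tilde s\zeta)^2\le1$. Step 4 with $\tilde s$ in place of $s$ therefore yields the inequalities in \eqref{eq:compare} with a non-negative $\Omega=2n\overline\lambda/\sigma^2+O(\log n)$.

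For each integer $k\ge1$, let $\Gamma_k=s_k\mathbb Z^G\cap[-e^k,e^k]^G$, where $s_k=\min\{1,\sigma/(n\sqrt G\Lambda_{e^k})\}$. Since $|\Gamma_k|\le(3e^k/s_k)^G$,
\[
u_k:=\log(nN|\Gamma_k|)+k\le Hk+O(\log n)
\]
uniformly in $k$. Except with probability $\sum_{k\ge1}e^{-k}/n\le1/n$, we have $nd_i^2(\gamma)\le\frac12\ell_i(\gamma)+u_k$ for all $i$, $k$ and $\gamma\in\Gamma_k$. Put $\psi(\theta)=\log(1+\|\theta\|)$. Step 3 on the grid with $k=1+\lfloor\psi(\theta)\rfloor$ gives, uniformly in $\theta\in\R^G$,
\begin{equation}\label{eq:unbounded}
nd_i^2(\theta)\le\tfrac\kappa2\ell_i(\theta)+H\psi(\theta)+O(\log n).
\end{equation}

It remains to bound the posterior mean of $\psi$. Let
\[
Z=\E_p\exp\sum_i\Big(\frac\beta N\psi(\theta_i)-\ell_i(\theta_i)\Big).
\]
Use independence of the datasets, \eqref{eq:mgf} with $a=-1$, and the AM--GM inequality to get
\[
\E Z=\E_p\prod_i(1+\|\theta_i\|)^{\beta/N}\le\E_p(1+\|\theta_1\|)^\beta<\infty.
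\]
So $\log Z\le O(\log n)$ with probability at least $1-1/n$. Jensen's inequality under $q^*$ (the elementary half of the Donsker--Varadhan formula) then gives
\[
\frac\beta N\sum_i\E_{q_i^*}\psi\le J(q^*)+\log Z\le N\Omega+O(\log n).
\]
Averaging \eqref{eq:unbounded} yields $n\,\Err\le(1+NH/\beta)\Omega+O(\log n)$. This proves (b), and \eqref{eq:gen} follows as before.
\end{proof}

\section{The Two Concrete Priors}\label{app:priors}

Assumption~\ref{as:prior} holds if some admissible $q^\circ$ has $\KL(q^\circ(\phi)\|p(\phi))=O(\log n)$ and
\begin{equation}\label{eq:quad}
\E_{q^\circ}[-\log p(\theta|\phi)]\le c\,(1+\|\theta\|^2),
\end{equation}
with $c$ independent of $n$. We check this, and the moment condition of Theorem~\ref{thm:gen}(b), for the priors of \citet[Section 4]{fedhb}. As in the original proof, the clients' Gaussians must have a variance that is free to shrink with $n$.

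\textbf{Normal-Inverse-Wishart.}
Here $\theta_i|\mu,\Sigma\sim\mathcal N(\mu,\Sigma)$, $\mu|\Sigma\sim\mathcal N(0,\Sigma)$ and $\Sigma\sim\mathcal{IW}(I,G+2)$. The server's family fixes $l_0=nN+1$ and $n_0=nN+G+2$. Take $q^\circ=\mathcal N(\mu;0,\Sigma/l_0)\,\mathcal{IW}(\Sigma;n_0I,n_0)$. Under $q^\circ$ we have $\E(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)=\|\theta\|^2+G/l_0$ and $\E\log\det\Sigma=O(1)$, which gives \eqref{eq:quad}. The Gaussian part of the KL divergence is $\frac G2(\log l_0+1/l_0-1)$. The Wishart part is $O(\log n_0)$, by Stirling's formula applied to its closed form. Since $\E_p\|\theta_1\|^2=2G$, we may take $\beta=2$.

\textbf{Mixture.}
Here $\phi$ consists of independent standard Gaussian prototypes, and $p(\theta|\phi)$ is an equal mixture of Gaussians of fixed variance centred at them. Any fixed non-degenerate Gaussian $q^\circ$ has finite KL divergence. It satisfies \eqref{eq:quad}, as one sees by keeping a single component of the mixture. The prior marginal of $\theta_1$ is Gaussian, so we may take $\beta=NH$, which gives $C'=4/\sigma^2$ in part (b).

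\end{document}
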